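# Beyond Model Expansion: A Semicircle Law for the Length of Confidence Intervals in Sparse Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of contraction and expansion (MOCE) seeks root-$n$ inference at sparsity $a\gg\sqrt n$ by assuming that an enlarged model captures the signals. We determine how much sparsity a given signal strength permits, for any method. Consider a Gaussian model of super-polynomial dimension $p$ in which each confounder has a coefficient of size at least $\sigma\{\sqrt{2\log p}+\frac2\pi r\sqrt{\log a}\}/\sqrt n$. We prove that the minimax length of a confidence interval for one coefficient is $n^{-1/2}+a^{1-F(r)/2+o(1)}/n$, where $F$ is the distribution function of the semicircle law on $[-1,1]$. Hence the critical sparsity for root-$n$ inference is $n^{1/(2-F(r))}$, and it is $n^{2/3}$ at the universal threshold. The optimal estimator gives signed weights to the signals it detects, so as to cancel the bias from those it misses. It can be asymptotically normal with $a\gg\sqrt n$ even when every expanded model of size $n$ misses almost all signals.

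## 1. Introduction

We study inference on the scalar $\theta$ in the linear model
$$
y=\theta w+X\beta+\epsilon,\qquad w=X\gamma+\zeta. \tag{1.1}
$$
The vectors $y,w\in\mathbb R^n$ and the $n\times p$ matrix $X$ are observed. The entries of $X$ and $\zeta$ are $N(0,1)$, those of $\epsilon$ are $N(0,\sigma^2)$, and all are independent. The nuisance vector $\beta$ has at most $a$ nonzero entries, called signals. The vector $\gamma$ is unknown and may be dense, so the covariance of the design $(w,X)$ is unknown. We call $j$ a *confounder* if $\beta_j\gamma_j\ne0$.

Debiasing (Zhang and Zhang, 2014; van de Geer et al., 2014) and double selection (Belloni, Chernozhukov and Hansen, 2014) give intervals of length $O(n^{-1/2})$ under the super-sparsity condition $a=o(\sqrt n/\log p)$. Three lines of work concern larger $a$.

(i) The first gives minimax bounds with no condition on signal strength. Cai and Guo (2017) show that the optimal length under unknown covariance is of order $n^{-1/2}+a\log p/n$, when $a\lesssim n/\log p$ and $a\le p^c$ with $c<1/2$. Javanmard and Montanari (2018) treat sparse precision matrices, and Xie and Huang (2026) treat general linear functionals.

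(ii) The second studies particular procedures. Li (2017) shows that, for a bootstrapped debiased LASSO, super-sparsity need essentially be imposed only on the coefficients below a constant multiple of $\sqrt{\log p/n}$. Wüthrich and Zhu (2019) bound from below the bias of LASSO-based procedures that miss signals.

(iii) The third is the MOCE method of Wang, Zhou, Tang and Song (2019), which motivates this paper. MOCE enlarges the LASSO model to a set $\tilde{\mathcal A}$ of fewer than $n$ predictors, and aims at root-$n$ inference for all $a=o(n/\log p)$. Its Assumption 3 asks that the signals above $\sigma\sqrt{2\log p}/n$ missed by $\tilde{\mathcal A}$ have $\ell_2$-norm $o_p(n^{-1/2})$.

MOCE thus trades sparsity against signal strength. This raises two questions: what is the best possible trade, and must the signals be captured at all? To answer them, write the minimal strength of a confounder as $\sigma\lambda(r)$, where
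$$
\lambda(r)=\frac{\sqrt{2\log p}+\frac2\pi r\sqrt{\log a}}{\sqrt n},\qquad
F(r)=\frac2\pi\int_{-\infty}^r\sqrt{(1-x^2)_+}\,dx .
$$
For $a=n^\alpha$ and super-polynomial $p$, we obtain the following results.

(i) No valid interval has worst-case expected length below $a^{1-F(r)/2-o(1)}/n$.

(ii) An explicit estimator attains this bound, up to the parametric term $n^{-1/2}$. It is asymptotically normal when $\alpha<1/\{2-F(r)\}$.

(iii) Every rule for choosing at most $n$ predictors can be made to miss $a^{1-2r_+^2/\pi^2-o(1)}$ signals. In particular, Assumption 3 of MOCE cannot be guaranteed for any $r<\pi/\sqrt2$, whereas $r=1$ already permits root-$n$ inference for every $\alpha<1$.

Table 1 compares the resulting limits. To our knowledge, the minimax exponent was not previously known anywhere in the transition range $-1<r<1$.

**Table 1.** Critical values of the sparsity exponent $\alpha$.

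| $r$ | $-1$ | $-1/2$ | $0$ | $1/2$ | $1$ |
|---|---|---|---|---|---|
| Root-$n$ inference is possible below, and impossible above | 0.500 | 0.554 | 0.667 | 0.836 | 1 |
| Every expanded model has worst-case omitted-variable bias $\gg n^{-1/2}$ above | 0.500 | 0.500 | 0.500 | 0.527 | 0.627 |

Several ideas come from earlier work. Signed weights that extrapolate from seen to unseen objects go back to Good and Toulmin (1956), and Park et al. (2010) weight discoveries by their inverse power to count undiscovered effects. Cai, Jin and Low (2007) and Carpentier and Verzelen (2019) estimate the number of Gaussian signals without locating them. Our correction term is a second-order statistic of the kind used by Robins et al. (2008). The duality between estimators and least favourable priors is due to Donoho and Liu (1991), and Polyanskiy and Wu (2019) combine it with complex analysis.

Section 2 fixes notation, and Section 3 states the analytic lemma behind both bounds. Section 4 constructs the estimator. Section 5 contains the main results, and Section 6 discusses their scope. The two longer proofs are in the Appendices.

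## 2. Notation

Write $L=\log p$, $N=\log a$, $\mu_r=\frac2\pi r\sqrt N$ and $r_+=\max(r,0)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For a signed measure $\nu$, let $|\nu|$ be its variation and $\|\nu\|=|\nu|(\mathbb R)$. The $j$th column of $X$ is $X_j$, and $X_J$ collects the columns in $J$. Positive constants $c,C$ may depend on fixed quantities such as $\alpha$ and $r$.

Let $\Theta(r)$ be the set of $(\theta,\beta,\gamma,\sigma)$ such that
$$
|\theta|\le1,\quad\|\beta\|_2\le1,\quad\|\gamma\|_2\le1,\quad\tfrac12\le\sigma\le2,\quad\|\beta\|_0\le a,
$$
and $|\beta_j|\ge\sigma\lambda(r)$ for every confounder $j$. Let $\Theta_{\min}(r)\subset\Theta(r)$ be the ordinary beta-min class, in which the last inequality holds for every signal.

Fix $\alpha_0\in(0,1/2)$. The minimax length over a class $\Theta$ is
$$
\mathcal L_n(\Theta)=\inf_{\rm CI}\ \sup_\Theta\ \mathbb E\,|{\rm CI}|,
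$$
where the infimum is over intervals that cover $\theta$ with probability at least $1-\alpha_0$ throughout $\Theta$. All probability statements about our estimator are uniform over $\Theta(r)$.

## 3. Preliminary Results

The following growth condition is in force throughout.

**Assumption 1.** For a fixed $\alpha\in(0,1)$, $a=\lfloor n^\alpha\rfloor$. Moreover, $\log p/\log n\to\infty$ and $\log p=n^{o(1)}$.

Thus $N=o(L)$, and every fixed power of $L$ is $a^{o(1)}$. Our main analytic tool is a measure of total mass one on the positive half-line whose Gaussian convolution is small to the right of $\mu_r$, even if $\mu_r$ is negative.

**Lemma 3.1.** *Fix $r\in(-1,1)$. There is a constant $C$ such that, for all large $a$, with $M=C\sqrt N\,a^{\{1-F(r)\}/2}$, some real signed measure $\nu$ on $[0,CN]$ satisfies*
$$
\nu(\mathbb R)=1,\qquad\Big|\int t\,d\nu(t)\Big|\le C\sqrt N,\qquad\|\nu\|\le M, \tag{3.1}
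$$
$$
\sup_{u\ge\mu_r}|\nu*\phi(u)|+\int_{\mu_r}^\infty|\nu*\phi(u)|\,du\le\frac M{\sqrt a}. \tag{3.2}
$$

Appendix A.1 constructs $\nu$ explicitly. We use the lemma near $r$ to build an estimator, and near $-r$ to build least favourable priors. The two bounds meet because $F(-r)=1-F(r)$.

We also need the omitted-variable formula. For a fixed $J\subset\{1,\dots,p\}$, put
$$
d_J=1+\|\gamma_{J^c}\|_2^2,\qquad B_J=\gamma_{J^c}^T\beta_{J^c}/d_J,
$$
and let $\tilde w=w-X_J\gamma_J$ and $\tilde\epsilon=X_{J^c}\beta_{J^c}+\epsilon-B_J\tilde w$. Then
$$
y=(\theta+B_J)w+X_J(\beta_J-B_J\gamma_J)+\tilde\epsilon. \tag{3.3}
$$
The Gaussian arrays $X_J,\tilde w,\tilde\epsilon$ are uncorrelated, hence independent. The entries of $\tilde w$ have variance $d_J$, and those of $\tilde\epsilon$ have a variance $\sigma_J^2\in[\sigma^2,\sigma^2+\|\beta_{J^c}\|_2^2]$. So $B_J$ is the omitted-variable bias of the model $J$.

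## 4. Method of Signed Weights

An expanded model gives each predictor weight 0 or 1. We allow real weights, chosen so that the *expected* weight of each confounder is nearly 1.

### 4.1. The estimator

Suppose $r>-1$. Fix $r'\in(-1,\min(r,1))$, and take $\nu$ and $M$ from Lemma 3.1 at $r'$. Let $f(u)=\nu((-\infty,u])$. Then $|f|\le M$ and $f=0$ on $(-\infty,0)$. For $G\sim N(0,1)$ and $u\ge\mu_{r'}$,
$$
|\mathbb Ef(u+G)-1|=\Big|\int_u^\infty\nu*\phi\Big|\le M/\sqrt a. \tag{4.1}
$$

Split the observations into $D_0,D_2,D_3$, each of size $m=\lfloor n/L\rfloor$, and the remainder $D_1$. Let $\eta=\beta+\theta\gamma$. For $k=0,2,3$, let $\hat\gamma^{(k)}$ and $\hat\eta^{(k)}$ be $X^Tw/m$ and $X^Ty/m$ computed on $D_k$. They are unbiased for $\gamma$ and $\eta$.

*Step 1.* With $\tau=L^2/\sqrt n$, select
$$
J=\{j:\max(|\hat\gamma_j^{(0)}|,|\hat\eta_j^{(0)}|)>\tau\}.
$$

*Step 2.* On $D_1$, regress $y$ on $(w,X_J)$. Let $\hat\theta_J$ be the coefficient of $w$, $R$ the residual vector, and $\hat\sigma^2$ the residual mean square. Let $\hat d$ be the residual mean square of $w$ on $X_J$.

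*Step 3.* For $j\notin J$, compute on $D_1$
$$
U_j=X_j^TR/\|R\|_2,\qquad\omega_j=f(|U_j|-t_0),\qquad t_0=\sqrt{2L}+1.
$$

*Step 4.* Set
$$
\hat P=\sum_{j\notin J}\omega_j\hat\gamma_j^{(2)}\hat\eta_j^{(3)},\qquad
\hat Q=\sum_{j\notin J}\omega_j\hat\gamma_j^{(2)}\hat\gamma_j^{(3)},\qquad
\hat\theta=\frac{\hat d\,\hat\theta_J-\hat P}{\hat d-\hat Q}.
$$
If any quantity is undefined, set $\hat\theta=0$. The cost is $O(np+n^3)$ operations, plus a one-dimensional integral for each $|U_j|\ge t_0$.

### 4.2. Remainder terms

Let $\mathcal C$ be the set of confounders outside $J$, and put
$$
P_0=\sum_{j\in\mathcal C}\gamma_j\eta_j,\qquad Q_0=\sum_{j\in\mathcal C}\gamma_j^2,\qquad
\Delta_n=\tau^2M\sqrt a=\frac{a^{1-F(r')/2+o(1)}}n.
$$
Note that $P_0-\theta Q_0=d_JB_J$.

**Lemma 4.1.** *(i) With probability tending to one, $|J|\le20n/L^4$ and $|\gamma_j|,|\eta_j|,|\beta_j|\le3\tau$ for all $j\notin J$. This part needs no condition on signal strength.*

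*(ii) Both $\hat P-P_0$ and $\hat Q-Q_0$ are $O_p(\Delta_n)$.*

*Proof.* By Bernstein's inequality, the sup-norm errors of $\hat\gamma^{(0)}$ and $\hat\eta^{(0)}$ are $O_p(\sqrt{L/m})=o_p(\tau)$. When both are at most $\tau/2$, part (i) follows from $\|\gamma\|_2^2+\|\eta\|_2^2\le5$ and $\beta=\eta-\theta\gamma$. Condition on such a $D_0$. Then
$$
|B_J|+Q_0+\|\beta_{J^c}\|_2^2\le Ca\tau^2\le n^{-c}. \tag{4.2}
$$

*The law of $U$.* Condition further on $(w,y,X_J)$ in $D_1$, and let $b=\beta_{J^c}-B_J\gamma_{J^c}$. The rows of $X_{J^c}$ are now independent Gaussian vectors with means $\gamma_{J^c}\tilde w_i/d_J+b\tilde\epsilon_i/\sigma_J^2$ and covariance
$$
K=I-\gamma_{J^c}\gamma_{J^c}^T/d_J-bb^T/\sigma_J^2.
$$
Since $R^T\tilde w=0$ and $R^T\tilde\epsilon=\|R\|_2^2$, we have exactly
$$
U\sim N(u,K),\qquad u=b\,\|R\|_2/\sigma_J^2.
$$
By (3.3), $\|R\|_2^2/\sigma_J^2$ is chi-squared with $n\{1-O(1/L)\}$ degrees of freedom. We may therefore restrict to an event, of probability tending to one, on which $\|R\|_2/\sigma_J^2=(\sqrt n/\sigma)\{1+O(1/L)\}$. Also $\sqrt n\,|B_J\gamma_j|\le CaL^6/n\to0$ for $j\notin J$. Hence, for large $n$,
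$$
|u_j|\le\tfrac12\ \text{ if }\beta_j=0,\qquad
|u_j|\ge\sqrt n\lambda(r)-o(1)\ge t_0+\mu_{r'}\ \text{ if }j\in\mathcal C.
$$

*The weights.* If $\beta_j=0$, then $\mathbb P(\omega_j\ne0)\le2\exp\{-(\sqrt{2L}+\frac12)^2/2\}=o(1/p)$. So, with probability tending to one, $\omega$ is supported on signals and $\|\omega\|_2^2\le aM^2$.

Every entry of $K-I$ is $O(\tau^2)$. Thus each pair $(U_j,U_k)$, $j\ne k$, is within total variation $C\tau^2$ of a pair of independent unit-variance normals with the same means. If $u_j>0$, then $\omega_j=f(U_j-t_0)$ except on the event $U_j\le-t_0$, which has probability at most $1/p$. The case $u_j<0$ is symmetric. Since $\tau^2\le1/a$ eventually, (4.1) gives, for distinct $j,k\in\mathcal C$,
$$
\mathbb E(\omega_j-1)^2\le4M^2,\qquad|\mathbb E(\omega_j-1)(\omega_k-1)|\le CM^2/a.
$$
Consequently, for any constants $|c_j|\le9\tau^2$,
$$
\mathbb E\Big\{\sum_{j\in\mathcal C}c_j(\omega_j-1)\Big\}^2\le C\tau^4aM^2=C\Delta_n^2.
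$$
Taking $c_j=\gamma_j\eta_j$ shows that $\sum_{j\notin J}\omega_j\gamma_j\eta_j=P_0+O_p(\Delta_n)$.

*The last two samples.* Given $D_0$ and $D_1$, the preceding sum is the mean of $\hat P$. The vectors $\hat\gamma^{(2)}$ and $\hat\eta^{(3)}$ are independent, with covariances at most $(C/m)I$. So the conditional variance of $\hat P$ is at most $C\|\omega\|_2^2(\tau^2/m+1/m^2)$, which is $O_p(\Delta_n^2)$ because $1/m\le\tau^2$. Replacing $\eta$ by $\gamma$ proves the claim for $\hat Q$. ∎

## 5. Main results

### 5.1. Asymptotic normality

**Theorem 5.1.** *Under Assumption 1, let $-1<r'<\min(r,1)$. Uniformly over $\Theta(r)$,*
$$
\hat\theta-\theta=O_p(n^{-1/2}+\Delta_n).
$$
*If $\alpha\{2-F(r')\}<1$, then $\sqrt{n\hat d}\,(\hat\theta-\theta)/\hat\sigma$ converges in distribution to $N(0,1)$, uniformly over $\Theta(r)$.*

*Proof.* Since $P_0-\theta Q_0=d_JB_J$,
$$
(\hat d-\hat Q)(\hat\theta-\theta)=\hat d(\hat\theta_J-\theta-B_J)+(\hat d-d_J)B_J-(\hat P-P_0)+\theta(\hat Q-Q_0).
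$$
Given $D_0$, equation (3.3) is a Gaussian linear model with $o(n)$ predictors. Therefore $\hat d-d_J=O_p(n^{-1/2})$, $\hat\sigma/\sigma_J\to1$ in probability, and $\sqrt{n\hat d}\,(\hat\theta_J-\theta-B_J)/\hat\sigma$ is asymptotically $N(0,1)$. Lemma 4.1 and (4.2) show that $B_J$ and $\hat Q$ are $o_p(1)$. Hence
$$
\hat\theta-\theta=(\hat\theta_J-\theta-B_J)+o_p(n^{-1/2})+O_p(\Delta_n).
$$
Finally, $\Delta_n=o(n^{-1/2})$ when $\alpha\{2-F(r')\}<1$. ∎

### 5.2. Length of confidence interval

The next lemma, proved in Appendix A.2, shows that no method improves the exponent of Theorem 5.1.

**Lemma 5.1.** *Fix $r\in(-1,1)$ and $\varepsilon>0$. There are two priors on $\Theta(r)$ whose induced laws of $(y,w,X)$ have total variation distance tending to zero, and under which $\theta$ equals respectively $0$ and a constant $\theta_1$ with*
$$
|\theta_1|\ge a^{1-F(r)/2-\varepsilon}/n.
$$
*The same holds on $\Theta_{\min}(r)$ with the exponent of $a$ reduced by $r_+^2/\pi^2$.*

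**Theorem 5.2.** *Under Assumption 1, for every $r\in\mathbb R$,*
$$
\lim_{n\to\infty}\frac{\log\mathcal L_n(\Theta(r))}{\log n}
=\max\Big\{-\frac12,\ \alpha\Big(1-\frac{F(r)}2\Big)-1\Big\}.
$$
*If $\alpha<1/\{2-F(r)\}$, then $\mathcal L_n(\Theta(r))\asymp n^{-1/2}$. For $r\le0$, both statements also hold for $\Theta_{\min}(r)$.*

*Proof.* For $r>-1$, Theorem 5.1 shows that $\hat\theta\pm C(n^{-1/2}+\Delta_n)$ has the required coverage when $C$ and $n$ are large. Let $r'\uparrow\min(r,1)$. For $r\le-1$, use $\hat\theta_J\pm C(n^{-1/2}+a\tau^2)$, which is valid by (3.3) and (4.2). This proves the upper bounds.

For $|r|<1$, consider the two laws in Lemma 5.1. A valid interval covers $0$ under the first and $\theta_1$ under the second, each with probability at least $1-\alpha_0$. Under the first law it therefore covers both with probability at least $1-2\alpha_0-o(1)$. Its expected length is thus at least $c|\theta_1|$.

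The case $r\le-1$ follows because the classes grow as $r$ decreases. The same two-point argument with $\beta=\gamma=0$, $\sigma=1$ and $\theta\in\{0,cn^{-1/2}\}$ gives a lower bound of order $n^{-1/2}$ for every $r$. This also settles $r\ge1$. ∎

At $r=0$, the theorem concerns the familiar condition that all signals are at least $\sigma\sqrt{2\log p/n}$. It says that this condition replaces $a\log p/n$ by $a^{3/4+o(1)}/n$, and so moves the sparsity barrier from $n^{1/2}$ to $n^{2/3}$.

### 5.3. Limits of model expansion

The following result adapts the usual Bayes-risk argument for support recovery (Genovese et al., 2012; Butucea et al., 2018) to models that may contain $n$ predictors.

**Theorem 5.3.** *Under Assumption 1, fix $r<\pi/\sqrt2$ and $\varepsilon>0$. Let $\tilde{\mathcal A}$ be any data-dependent, possibly randomized, set of at most $n$ predictors. There are parameters in $\Theta_{\min}(r)$ at which, with probability tending to one, $\tilde{\mathcal A}$ misses at least $a^{1-2r_+^2/\pi^2-\varepsilon}$ signals and*
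$$
B_{\tilde{\mathcal A}}\ge a^{1-2r_+^2/\pi^2-\varepsilon}/n.
$$
*If $r<0$, the fraction of signals in $\tilde{\mathcal A}$ also tends to zero in probability.*

*Proof.* Let $\theta=0$, $\sigma=1$ and $u=\sqrt n\lambda(r)$. Independently for each $j$, set $(\beta_j,\gamma_j)=(u,1)/\sqrt n$ with probability $a/(2p)$, and $(0,0)$ otherwise. The parameters lie in $\Theta_{\min}(r)$ with probability tending to one.

Let $O_j$ be the posterior odds that $j$ is a signal, given the data and all other coefficients. Call a signal *hidden* if $O_j\le n^{-2}$. Conditioning separately for each $j$ shows that the expected number of hidden signals in $\tilde{\mathcal A}$ is at most $n^{-2}\mathbb E|\tilde{\mathcal A}|\le1/n$. So all hidden signals are missed with probability tending to one.

For a signal $j$,
$$
\log O_j=\log\frac a{2p-a}+\frac{(u^2+1)\|X_j\|_2^2}{2n}+\frac{\|u\epsilon+\zeta\|_2}{\sqrt n}\,G_j,
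\qquad G_j=\frac{X_j^T(u\epsilon+\zeta)}{\|u\epsilon+\zeta\|_2}.
$$
The $G_j$ are i.i.d. $N(0,1)$ and independent of the coefficients. By chi-squared concentration, uniformly in $j$, the right side equals
$$
\sqrt{2L}\,\big[\mu_r+\{1+o_p(1)\}G_j\big]+O_p(N).
$$
Fix $\varepsilon'>0$. Since $N=o(L)$, with probability tending to one every signal with $G_j\le-\mu_r-\varepsilon'\sqrt N$ is hidden. The number of such signals is binomial with mean $\frac a2\Phi(-\mu_r-\varepsilon'\sqrt N)$. For small $\varepsilon'$, this mean diverges and exceeds $a^{1-2r_+^2/\pi^2-\varepsilon/2}$. When $r<0$, it is $\{1-o(1)\}a/2$.

Each missed signal contributes at least $u/(2n)\ge1/n$ to $B_{\tilde{\mathcal A}}$. The conclusions therefore hold on average over the prior, and hence at some sequence of parameters. ∎

For example, take $r=-1/2$ and $a=n^{0.55}$. Every expansion rule can be made to miss almost all signals, yet Theorem 5.1 gives an asymptotically exact interval of length $O_p(n^{-1/2})$.

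## 6. Discussion

Theorem 5.2 gives the exact rate of exchange between sparsity and signal strength in model (1.1). Its lower bound carries over to every larger class of designs and, by projection, to simultaneous confidence regions. Inference over the whole sparsity range targeted by MOCE requires $r\ge1$ on $\Theta(r)$. The very weak signals that MOCE ignores may be added at no cost. Indeed, $a$ further coefficients below $\sigma\sqrt{2\log p}/n$ change the law of the data by a Kullback–Leibler divergence of at most $aL/n\to0$.

The results have limits. The upper bound uses the independence of the columns of $X$ and knowledge of $a$ and $r$. It is asymptotic, and we make no claim about moderate sample sizes. We have not determined the factor $a^{o(1)}$, or the exponent when $p$ is a fixed power of $n$. For the smaller class $\Theta_{\min}(r)$ with $0<r<1$, our upper and lower exponents of $a$ differ by $r^2/\pi^2$.

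## Appendices

### A.1. Proof of Lemma 3.1

Write $r=\cos\vartheta$ with $\vartheta\in(0,\pi)$, so that $1-F(r)=(\vartheta-\sin\vartheta\cos\vartheta)/\pi$. On the strip $0\le\operatorname{Re}z\le\pi$, define
$$
s(z)=\frac{\cos z-r}{\sin z},\qquad t(z)=\frac{zs(z)-1+r}\pi,\qquad g(z)=t(z)-s(z),
$$
$$
\Psi(z)=\frac1{2\pi}\Big[z\{s(z)^2-1\}+\frac{2r-(1+r^2)\cos z}{\sin z}\Big],\qquad
\Psi_1=\Psi-\frac{s^2-1}2.
$$
The fraction inside the brackets has derivative $s^2+1$. It follows that
$$
\Psi'=st',\qquad\Psi_1'=sg',\qquad\Psi(\vartheta)=-\frac{1-F(r)}2>-\frac12. \tag{A.1}
$$
We record three facts.

(a) The function $t$ is even and regular at $0$. By (A.1), $\Psi$ is regular there too, and it is odd. On the imaginary axis, $\Psi$ is purely imaginary and
$$
\pi t(ib)=\frac{b(\cosh b-r)}{\sinh b}-(1-r)\in[0,C(1+|b|)].
$$
For nonnegativity, note that the expression is affine in $r$. At $r=1$ the claim is clear, and at $r=-1$ it says $b\coth(b/2)\ge2$.

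(b) Put $h=z-\pi$. Then $s=(\cos h+r)/\sin h$ is odd in $h$. The function $g=(hs-1+r)/\pi$ is even in $h$ and equals $2r/\pi+O(h^2)$. The function $\Psi_1$ is odd in $h$ and, by (A.1), regular at $h=0$. So on $\operatorname{Re}z=\pi$, $g$ is real, $s$ and $\Psi_1$ are purely imaginary, and $\operatorname{Re}\Psi\le-1/2$.

(c) As $\operatorname{Im}z\to\pm\infty$ in the strip, $s=\mp i+O(e^{-|\operatorname{Im}z|})$. Hence $\operatorname{Im}t$ and $\operatorname{Re}\Psi$ stay bounded.

Let $\nu_0$ be the image of the measure $e^{N\Psi(ib)-b^2}db$ on $\mathbb R$ under the map $b\mapsto\sqrt N\,t(ib)$. By (a), it is real and carried by $[0,\infty)$, with $\|\nu_0\|\le\sqrt\pi$. For the entire functions $H$ used below,
$$
\int H\,d\nu_0=\frac1i\int_{i\mathbb R}H(\sqrt N\,t(z))\,e^{N\Psi(z)+z^2}dz. \tag{A.2}
$$
The only singularity of the integrand in the strip is $z=\pi$. By (c), the factor $e^{z^2}$ lets us move the ends of the contour across the strip.

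*Step 1: the convolution.* Take $H(x)=\phi(\sqrt Nu-x)$ with $u\ge2r/\pi$. We have the identity
$$
\Psi-\tfrac12(u-t)^2=-\tfrac12+\Psi_1+s(u-g)-\tfrac12(u-g)^2.
$$
Near $\pi$, $s(u-g)=(1+r)(u-2r/\pi)/h+O(1)$, whose real part is bounded above when $\operatorname{Re}h\le0$. The integrand is therefore bounded near $\pi$ within the strip. So we may move the contour to $\operatorname{Re}z=\pi$, letting an indentation to the left of $\pi$ shrink to a point. By (b),
$$
|\nu_0*\phi(\sqrt Nu)|\le e^{\pi^2-N/2}\int_{\mathbb R}e^{-b^2}\phi\big(\sqrt N\{u-g(\pi+ib)\}\big)\,db.
$$
Both the supremum and the integral of $|\nu_0*\phi|$ over $[\mu_r,\infty)$ are thus at most $Ce^{-N/2}$.

*Step 2: the total mass.* Let $q(z)=zs(z)$. On the two edges of the strip, except at $\pi$,
$$
\operatorname{Re}q=b(\cosh b\mp r)/\sinh b>0,\qquad b=\operatorname{Im}z.
$$
Moreover, $\operatorname{Re}q\to+\infty$ as $|\operatorname{Im}z|\to\infty$, and $q$ has a simple pole at $\pi$. By the argument principle, the number of roots of $q(z)=ix$ in the open strip, counted with multiplicity, does not depend on $x\in\mathbb R$. At $x=0$ the only root is $\vartheta$, and it is simple. The roots therefore form a smooth curve $z(x)$, with $z(0)=\vartheta$ and $z'(0)\ne0$.

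Along this curve, $s=ix/z$ and $dt=i\,dx/\pi$. So (A.1) gives
$$
\frac d{dx}\Psi(z(x))=-\frac x{\pi z(x)}.
$$
Since $\operatorname{Re}(1/z)>0$, the real part of $\Psi(z(x))$ strictly decreases with $|x|$. Also
$$
\Psi(z(x))=\Psi(\vartheta)-\frac{x^2}{2\pi\vartheta}+O(|x|^3).
$$

As $|x|\to\infty$, $z(x)\to\pi$ with $h\sim\pi(1+r)/(ix)$. The curve thus approaches $\pi$ vertically, from below and from above. Near $\pi$ we have $\Psi=(1+r)^2/(2h^2)+O(1)$. For a large fixed $x_0$, we can therefore join $z(\pm x_0)$ to the line $\operatorname{Re}z=\pi$ by short arcs centred at $\pi$ on which $\operatorname{Re}\Psi\le-1/2$.

Move the contour in (A.2) to the following path. It comes up the line $\operatorname{Re}z=\pi$, follows the lower arc, the curve through $\vartheta$ and the upper arc, and continues up the line. This path does not depend on $N$. Outside any neighbourhood of $\vartheta$, $\operatorname{Re}\Psi$ stays below $\Psi(\vartheta)$ on it by a fixed amount. Laplace's method, with $H(x)=1$ and $H(x)=x$, gives
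$$
|\nu_0(\mathbb R)|\asymp N^{-1/2}e^{-N\{1-F(r)\}/2},\qquad
\Big|\int x\,d\nu_0(x)\Big|\le C\sqrt N\,|\nu_0(\mathbb R)|.
$$

*Step 3: truncation.* Remove the part $|b|>\sqrt N$ from the definition of $\nu_0$. By (a), the remainder is carried by $[0,CN]$. The removed part has total variation $O(e^{-N})$ and first absolute moment $O(\sqrt Ne^{-N})$, so the bounds of Steps 1 and 2 persist. Dividing by the total mass and using $e^N=a$ gives (3.1) and (3.2). ∎

### A.2. Proof of Lemma 5.1

We join the two priors by a path and bound the speed at which the law of the data moves along it.

Take $r_1=0$ for the class $\Theta(r)$, and $r_1=r_+$ for $\Theta_{\min}(r)$. Fix $r'\in(-1,-r)$, and take $\nu$ and $M$ from Lemma 3.1 at $r'$. Thus $M=a^{F(-r')/2+o(1)}$.

*Step 1: the priors.* Put
$$
\delta=\frac a{4p},\qquad u_0=\sqrt{2L}+\mu_r+1,\qquad u_1=\sqrt{2L}+\mu_{r_1}.
$$
For $s\in[0,1/2]$, let $\Pi_s$ be the following law of a pair $(u,v)$.

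- *Confounders:* $v=\pm1$ and $u=u_0+(1-1/L)t$, where $(t,v)$ has the sub-probability law $\frac\delta{2M}(|\nu|+sv\nu)(dt)$.
- *Masking signals:* with probability $\delta$, $v=0$ and $u$ is uniform on $[u_1,2L]$.
- *Nulls:* with the remaining probability, $(u,v)=(0,0)$. This probability does not depend on $s$ and is at least $1/2$.

The score $h=\partial_s\log\Pi_s$ satisfies $|h|\le2$ and vanishes except on confounders. For any function $H$,
$$
\mathbb E[hH(u,v)]=\frac\delta{2M}\int\{H(u,1)-H(u,-1)\}\,d\nu(t).
$$
In particular $\mathbb Eh=\mathbb E[hu^2]=\mathbb E[hv^2]=0$, and (3.1) gives
$$
\Lambda:=\frac pn\,\mathbb E[huv]=\frac{a\{\sqrt{2L}+O(\sqrt N)\}}{4nM}=\frac{a^{1-F(-r')/2+o(1)}}n. \tag{A.3}
$$

Draw $(u_j,v_j)$, $j\le p$, independently from $\Pi_s$, and set
$$
\theta=-s\Lambda,\qquad\sigma^2=1-\theta^2,\qquad\gamma_j=v_j/\sqrt n,\qquad\beta_j=(u_j-\theta v_j)/\sqrt n.
$$
Then $|\theta|\le n^{-c}$. With probability tending to one there are at most $a$ non-null pairs, and the parameters then belong to the required class.

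With $\eta_j=u_j/\sqrt n$, the model becomes
$$
y=X\eta+\xi,\qquad w=X\gamma+\zeta,
$$
where the $(\xi_i,\zeta_i)$ are i.i.d. standard normal pairs with correlation $\theta$. Let $S$ be the score of such a pair with respect to $\theta$. It is a centred even quadratic polynomial.

Let $P_s$ be the resulting law of the data. For any event $A$ determined by the data,
$$
\frac d{ds}P_s(A)=\mathbb E\Big[1_A\Big\{\sum_jh_j-\Lambda\sum_iS(\xi_i,\zeta_i)\Big\}\Big]. \tag{A.4}
$$
Here we may replace $h_j$ by its conditional expectation $\psi_j$ given the data and all pairs other than the $j$th.

Write $\kappa_j=\|X_j\|_2/\sqrt n$ and $e_j=X_j/\|X_j\|_2$. For a unit vector $e$, put $Z_e=(e^T\xi,e^T\zeta)$. Given $X$ and the other pairs, the statistic
$$
(U_j,V_j)=\kappa_j(u_j,v_j)+Z_{e_j}
$$
is sufficient for $(u_j,v_j)$. The vector $Z_{e_j}$ has the law of one noise pair and is independent of $X$ and of all the pairs $(u_k,v_k)$. Therefore
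$$
\psi_j=\mathbb E[h_j\mid\kappa_j,U_j,V_j].
$$
We drop the index when discussing one coordinate. Put
$$
I=p\,\mathbb E\psi^2,\qquad T=\sum_j\psi_j-\Lambda\sum_iS(\xi_i,\zeta_i).
$$
We shall prove that, uniformly in $s$,
$$
I\le a^{2r_1^2/\pi^2+o(1)},\qquad\mathbb ET^2\le3I+1. \tag{A.5}
$$

*Step 2: one coordinate.* The event $|\kappa-1|>1/(4L)$ has probability at most $2e^{-cn/L^2}$, so it contributes $o(1)$ to $I$. Condition on a value of $\kappa$ outside this event, and put $\tilde\kappa=\kappa/\sigma$. Then $|\tilde\kappa-1|\le1/(2L)$, and
$$
\Big(\frac{U-\theta V}\sigma,\ V\Big)=\big(\tilde\kappa(u-\theta v),\ \kappa v\big)+N(0,I_2).
$$
Let $q(z_1,z_2)$ be the density of this vector. Then $\psi=\dot q/q$, where
$$
\dot q=\frac\delta{2M}\sum_{v=\pm1}v\,\phi(z_2-\kappa v)\,g\big(z_1-\tilde\kappa(u_0-\theta v)\big),\qquad
g(x)=\int\phi(x-\ell t)\,d\nu(t),
$$
and $\ell=\tilde\kappa(1-1/L)\in[1-2/L,1)$.

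For $G\sim N(0,1)$,
$$
g(x)=\ell^{-1}\,\mathbb E\,(\nu*\phi)\big((x-\sqrt{1-\ell^2}\,G)/\ell\big).
$$
If $x\ge\mu_{r'}+4$, the argument is at least $\mu_{r'}$ unless $G>\frac32\sqrt L$, an event of probability at most $1/p$. So Lemma 3.1 gives
$$
|g(x)|\le CM/\sqrt a\qquad\text{for }x\ge\mu_{r'}+4. \tag{A.6}
$$

Let $t_-=\sqrt{2\log(p/a^2)}=\sqrt{2L}-o(\sqrt N)$. We bound $p\int\dot q^2/q$ over three regions, using $\int\phi(z_2\mp\kappa)^2/\phi(z_2)\,dz_2=e^{\kappa^2}\le C$.

(i) *The region $z_1\le t_-$.* The nulls give $q\ge\frac12\phi(z_1)\phi(z_2)$. For confounders, the first mean coordinate lies in $[0,L]$. For $x\ge0$ and $z_1\le t_-$ we have $\phi(z_1-x)/\phi(z_1)\le e^{t_-^2/2}$. Together with $\int|g|\le\|\nu\|\le M$, this bounds the contribution by $Cp\delta^2e^{t_-^2/2}=O(1)$.

(ii) *The region $t_-<z_1\le3L/2$.* The masking signals give
$$
q\ge\frac{\delta\,\phi(z_2)}{2L}\int_{u_1}^{2L}\phi(z_1-\tilde\kappa u)\,du
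\ge\delta\,\phi(z_2)\,a^{-2r_1^2/\pi^2-o(1)}.
$$
The argument of $g$ is at least $-\mu_r-o(\sqrt N)$. This exceeds $\mu_{r'}+4$ because $r'<-r$. By (A.6), the contribution is at most
$$
CL\,\frac{p\delta}a\,a^{2r_1^2/\pi^2+o(1)}=a^{2r_1^2/\pi^2+o(1)}.
$$

(iii) *The region $z_1>3L/2$.* Since $|\psi|\le2$, the contribution is at most $2p\int_{z_1>3L/2}|\dot q|\le2p\delta\,\Phi(-L/2)=o(1)$.

This proves the first bound in (A.5).

*Step 3: dependence between coordinates.* Given $(\xi,\zeta)$, the $\psi_j$ are i.i.d. Let $\bar\psi(z)=\mathbb E[\psi_1\mid Z_{e_1}=z]$, and let $\mathbb E_e$ denote averaging over a uniform unit vector $e\in\mathbb R^n$. Then
$$
\mathbb E[\psi_1\mid\xi,\zeta]=\mathbb E_e\bar\psi(Z_e),\qquad
\sum_iS(\xi_i,\zeta_i)=n\,\mathbb E_eS(Z_e).
$$
With $\chi=p\bar\psi-n\Lambda S$, it follows that
$$
\mathbb ET^2\le I+\mathbb E\{\mathbb E_e\chi(Z_e)\}^2.
$$

Decompose $\chi=\sum_k\chi_k$ into Hermite components of degree $k$, with respect to the law of a noise pair $Z$. We use two standard facts (Janson, 1997). Mehler's formula gives
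$$
\mathbb E[\chi(Z_e)\chi(Z_{e'})\mid e,e']=\sum_k(e^Te')^k\|\chi_k\|_2^2.
$$
Hypercontractivity gives $\|H\|_L\le L^{k/2}\|H\|_2$ for a Gaussian polynomial $H$ of degree $k$, where $\|H\|_L=(\mathbb E|H(Z)|^L)^{1/L}$.

By the first fact,
$$
\mathbb ET^2\le I+\sum_km_k\|\chi_k\|_2^2,\qquad m_k=\mathbb E(e^Te')^k, \tag{A.7}
$$
for independent uniform unit vectors $e,e'$. The odd moments $m_k$ vanish. The even ones decrease with $k$, with $m_2=1/n$ and $m_k\le(k/n)^{k/2}$. Also $\chi_0=0$.

*Degree two.* Let $H(z)=c_{11}z_1^2+c_{12}z_1z_2+c_{22}z_2^2+c_0$ be centred, with $\|H\|_2=1$. Its coefficients are bounded, and $\mathbb E[SH]=c_{12}$ because $S$ is the score for the correlation. Since $\mathbb E\kappa^2=1$, Step 1 gives
$$
p\,\mathbb E[\psi H(U,V)]=p\,\mathbb E[hH(U,V)]=c_{12}\,p\,\mathbb E[huv]=n\Lambda c_{12}.
$$
The two leading terms therefore cancel, which is the reason for choosing $\theta=-s\Lambda$. We are left with
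$$
\mathbb E[\chi H]=p\,\mathbb E[\psi\{H(Z)-H(U,V)\}].
$$
The difference in braces vanishes on nulls and has root mean square at most $CL^2\sqrt\delta$. By the Cauchy–Schwarz inequality, $\|\chi_2\|_2^2\le CL^4aI$. This degree contributes at most $CL^4aI/n\le I$ to (A.7).

*Degrees $4\le k\le L$.* Let $H$ be a Hermite polynomial of degree $k$ with unit norm. It is orthogonal to $S$. Hölder's inequality, Jensen's inequality and hypercontractivity give
$$
|\mathbb E[\chi H]|\le p\,\|h\|_{L/(L-1)}\|H\|_L\le2p\,\delta^{1-1/L}L^{k/2}\le CaL^{k/2}.
$$
These degrees contribute at most $Ca^2\sum_{k\ge4}(L^3/n)^{k/2}=o(1)$.

*Degrees $k>L$.* Here $m_k\le\{(L+2)/n\}^{L/2}\le1/p$. These degrees contribute at most $p^{-1}\|p\bar\psi\|_2^2\le I$.

This proves the second bound in (A.5).

*Step 4: conclusion.* By (A.4) and (A.5), for every event $A$,
$$
|P_s(A)-P_0(A)|\le s\,a^{r_1^2/\pi^2+o(1)}.
$$
The right side tends to zero at $s=a^{-r_1^2/\pi^2-\varepsilon/3}$. Choose $r'$ so close to $-r$ that $F(-r')/2\le F(r)/2+\varepsilon/3$. By (A.3), for large $n$,
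$$
|\theta_1|=s\Lambda\ge a^{1-F(r)/2-r_1^2/\pi^2-\varepsilon}/n.
$$
Finally, condition both priors on having at most $a$ non-null pairs. This changes each law by $o(1)$ in total variation and places both priors on the required class. ∎
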